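# A Short Proof of a Formula for the Dual Drazin Inverse of Anti-triangular Block Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhang, Li and Hall obtained an explicit formula for the dual Drazin inverse of a dual complex matrix $M=\left(\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right)$, assuming that $M$, $A$ and $BC$ are dual Drazin invertible, that $AA^\pi$ commutes with $BC$, and that $A^2A^DBC=0$. We give a short, self-contained proof of their theorem. The blocks of $M^D$ are read from three consecutive Laurent coefficients of $(BC+zA-z^2I)^{-1}$, and the assumptions split this quadratic polynomial into two factors that are inverted by geometric series. Cline's formula, the block triangular formula and additive formulas are not needed. We also deduce the symmetric theorem, with one sign corrected, and recover in dual-matrix form the applications to three classes of weighted digraphs under their respective conditions on the weights.

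*Keywords:* dual Drazin inverse, anti-triangular block matrix, formal Laurent series, dual-number-weighted digraph.

## 1. Introduction

A dual number $p+\varepsilon p_0$, where $\varepsilon^2=0$, records a quantity together with a first-order variation of it. Matrices of such numbers are used in kinematics, and this has led to the study of their generalized inverses. In 2023, Zhong and Zhang [11] characterized the dual matrices that have a dual Drazin inverse and gave a formula for it.

Adjacency matrices of digraphs often have the anti-triangular form

$$
M=\begin{pmatrix}A&B\\C&0\end{pmatrix}. \tag{1.1}
$$

The problem of expressing the Drazin inverse of a block matrix through its blocks goes back to Campbell and Meyer [2]. In 2009, Catral et al. [4] treated the bipartite case $A=0$. In 2025, Araújo et al. [1] studied the matrices (1.1) that come from double star and $D$-linked stars digraphs. In 2026, Maciala et al. [8] gave index bounds and formulas over a field when $ABC=0$.

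Also in 2026, Zhao et al. [10, Theorem 3.3] found the dual Drazin inverse of (1.1) when $M$, $A$ and $BC$ are dual Drazin invertible and

$$
AA^\pi BC=BCAA^\pi,\qquad AA^eBC=0. \tag{1.2}
$$

Here $A^e=AA^D$ and $A^\pi=I-A^e$. These conditions allow $ABC\neq0$. Their proof, which is the only earlier one known to us, begins by extending three results to dual matrices: Cline's formula [5], the formula for block triangular matrices, and the formula of Hartwig et al. [7] for a sum of two matrices whose product is zero. It then settles the case $C=I$ by splitting the matrix and verifying a proposed inverse for one summand. Finally, it reaches general $C$ by squaring a block matrix in Cline's formula and simplifying.

Our purpose is to prove the same theorem directly, using one telescoping identity, one block inversion and one factorization. The tools are not new. The appearance of the Drazin inverse in the Laurent expansion of the resolvent is classical; see Rothblum [9]. Castro-González et al. [3] used the resolvent of an operator matrix to compute Drazin inverses of sums and block operators, and theirs is the closest precedent for our method. The splitting $A=AA^e+AA^\pi$ is also used in [10], and our factorization is a multiplicative counterpart of the additive formula in [7]. What we add is the observation that under (1.2) these tools give all four blocks of $M^D$ in one short computation.

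Section 2 fixes the notation and proves two lemmas. Section 3 proves the main theorem and deduces the other block formulas of [10]. Section 4 applies them to weighted digraphs.

## 2. Preliminaries and key lemmas

Let $\mathbb{DC}=\{p+\varepsilon p_0: p,p_0\in\mathbb C\}$. Unless stated otherwise, all matrices have entries in $\mathbb{DC}$, and we omit the hats used in [10]. For a square matrix $T$, we write $\operatorname{Ind}_s(T)$ for the index of its standard part.

A *Drazin inverse* of $T$ is a matrix $X$ such that

$$
TX=XT,\qquad XTX=X,\qquad T^{k+1}X=T^k \tag{2.1}
$$

for some $k\ge0$. Every element of a finite-dimensional algebra has exactly one Drazin inverse [6], so $T$ has one, denoted by $T^D$. We put

$$
T^e=TT^D,\qquad T^\pi=I-T^e,\qquad T^{jD}=(T^D)^j .
$$

The last equation in (2.1) says that $T^kT^\pi=0$. Empty sums are zero.

The *dual Drazin inverse* of [10, 11] is a solution of (2.1) with the particular exponent $k=\operatorname{Ind}_s(T)$. We write $T\in\mathbb{DC}_z$ when it exists. In that case it equals $T^D$, and $T^{\operatorname{Ind}_s(T)}T^\pi=0$. It therefore suffices to compute $T^D$.

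We use formal Laurent series in a central indeterminate $z$, with matrix coefficients and finitely many negative powers. No convergence is involved. The symbol $O(z^m)$ denotes a series with no power below $z^m$, and $T-z$ means $T-zI$.

The first lemma is the classical resolvent expansion, with a series allowed in place of the variable.

**Lemma 2.1.** *Let $T^kT^\pi=0$, and let $U=O(z)$ be an invertible Laurent series that commutes with $T$. Then $T-U$ is invertible and*

$$
(T-U)^{-1}=\sum_{j\ge0}T^{(j+1)D}U^j-\sum_{i=0}^{k-1}T^\pi T^iU^{-i-1}. \tag{2.2}
$$

*In particular, $T^D$ is the constant term of $(T-z)^{-1}$, and every matrix that commutes with $T$ commutes with $T^D$.*

*Proof.* The first sum is defined because $U^j=O(z^j)$. Suppose for the moment that $U$ also commutes with $T^D$, as $U=zI$ does. When multiplied on either side by $T-U$, the two sums telescope to

$$
T^e\qquad\text{and}\qquad T^\pi T^kU^{-k}-T^\pi=-T^\pi ,
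$$

respectively. Their difference is $I$, which gives (2.2).

Taking $U=zI$ shows that $T^D$ is the constant term of $(T-z)^{-1}$. A matrix that commutes with $T$ commutes with $(T-z)^{-1}$, and hence with $T^D$. This applies to each coefficient of $U$, so the supposition above always holds. $\square$

The second lemma is block inversion by a Schur complement.

**Lemma 2.2.** *Let $M$ be as in (1.1), with $A$ square. If $P=BC+zA-z^2I$ has the inverse $Q=\sum_rQ_rz^r$, then*

$$
M^D=\begin{pmatrix}Q_{-1}&Q_0B\\CQ_0&CQ_1B\end{pmatrix}.
$$

*Proof.* We have

$$
\begin{pmatrix}A-z&B\\C&-zI\end{pmatrix}
\begin{pmatrix}zQ&QB\\CQ&z^{-1}(CQB-I)\end{pmatrix}
=\begin{pmatrix}PQ&z^{-1}(PQ-I)B\\0&I\end{pmatrix}=I. \tag{2.3}
$$

Thus the second factor is $(M-z)^{-1}$. By Lemma 2.1, its constant term is $M^D$. $\square$

## 3. Main results

We begin with the general anti-triangular matrix. The following theorem contains [10, Theorem 3.3].

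**Theorem 3.1.** *Let $M=\begin{pmatrix}A&B\\C&0\end{pmatrix}$, where $A\in\mathbb{DC}^{p\times p}$, $B\in\mathbb{DC}^{p\times q}$ and $C\in\mathbb{DC}^{q\times p}$. Put $W=BC$, and let $k\geq 0$ satisfy $W^kW^\pi=0$. If*

$$
AA^\pi W=WAA^\pi\qquad\text{and}\qquad AA^eW=0,
$$

*then*

$$
M^D=\begin{pmatrix}S_1&S_2B\\CS_2&CS_3B\end{pmatrix}, \tag{3.1}
$$

*where*

$$
\begin{aligned}
S_1&=\sum_{i=0}^{k-1}W^\pi W^iA^{(2i+1)D},\\
S_2&=\sum_{i=0}^{k-1}W^\pi W^iA^{(2i+2)D}+W^DA^\pi,\\
S_3&=\sum_{i=0}^{k-1}W^\pi W^iA^{(2i+3)D}-W^{2D}AA^\pi-W^DA^D .
\end{aligned}
$$

*In particular, if $M$ and $BC$ belong to $\mathbb{DC}_z$, then (3.1) with $k=\operatorname{Ind}_s(BC)$ is the dual Drazin inverse of $M$.*

*Proof.* Put $K=AA^e$, $N=AA^\pi$ and $U=z^2I-zN$. Then $A=K+N$, $KN=0$ and $NA^D=0$. Since $N$ is nilpotent, $U$ is invertible, with

$$
U^{-1}=z^{-2}I+z^{-3}N+z^{-4}N^2+\cdots\quad\text{(a finite sum)},\qquad U^{-1}A^D=z^{-2}A^D. \tag{3.2}
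$$

From $KW=0$ and $KU=z^2K$ we obtain the factorization

$$
W+zA-z^2I=(I-z^{-1}K)(W-U). \tag{3.3}
$$

The inverse of the first factor is

$$
L=A^\pi-\sum_{j\ge1}z^jA^{jD},
$$

because $KL=LK=z(L-I)$. Since $N$ commutes with $W$, Lemma 2.1 inverts the second factor:

$$
(W-U)^{-1}=\bigl(W^D-zW^{2D}N+O(z^2)\bigr)-\sum_{i=0}^{k-1}W^\pi W^iU^{-i-1}.
$$

Hence the left side of (3.3) has the inverse $Q=(W-U)^{-1}L$. Multiplying out, and using $NA^\pi=N$ and the second identity in (3.2), we get

$$
\begin{aligned}
Q={}&\Bigl(W^DA^\pi-z\,(W^{2D}N+W^DA^D)+O(z^2)\Bigr)\\
&+\sum_{i=0}^{k-1}\sum_{j\ge1}z^{\,j-2i-2}\,W^\pi W^iA^{jD}
-\sum_{i=0}^{k-1}W^\pi W^iU^{-i-1}A^\pi .
\end{aligned}
$$

By (3.2), the last sum contains only the powers $z^{-2},z^{-3},\dots$. In the double sum, the powers $z^{-1}$, $z^0$ and $z^1$ come from $j=2i+1$, $2i+2$ and $2i+3$. Therefore $Q_{-1}=S_1$, $Q_0=S_2$ and $Q_1=S_3$, and Lemma 2.2 gives (3.1). $\square$

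The symmetric theorem follows by transposition.

**Theorem 3.2.** *Let $M$, $W$ and $k$ be as in Theorem 3.1, but assume instead that $AA^\pi W=WAA^\pi$ and $WAA^e=0$. Then*

$$
M^D=\begin{pmatrix}R_1&R_2B\\CR_2&CR_3B\end{pmatrix},
$$

*where*

$$
\begin{aligned}
R_1&=\sum_{i=0}^{k-1}A^{(2i+1)D}W^\pi W^i,\\
R_2&=\sum_{i=0}^{k-1}A^{(2i+2)D}W^\pi W^i+A^\pi W^D,\\
R_3&=\sum_{i=0}^{k-1}A^{(2i+3)D}W^\pi W^i-AA^\pi W^{2D}-A^DW^D .
\end{aligned}
$$

*Proof.* The ring $\mathbb{DC}$ is commutative, so transposition reverses products and preserves (2.1). Apply Theorem 3.1 to $M^\top=\begin{pmatrix}A^\top&C^\top\\B^\top&0\end{pmatrix}$, for which $C^\top B^\top=W^\top$, and transpose the result. $\square$

**Remark 3.3.** Theorem 3.2 is [10, Theorem 3.5] with one sign corrected. Under its assumptions $WA=WN=NW$, where $N=AA^\pi$, and $A^DN=0$. Separating the term $i=0$ therefore gives, for $k,r\ge1$,

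$$
\sum_{i=0}^{k-1}A^{(2i+r)D}W^\pi W^i
=\sum_{i=0}^{k-1}A^{(2i+r+1)D}W^\pi W^iA-A^{rD}W^e+\sum_{i=0}^{k-1}A^{(2i+r+2)D}W^\pi W^{i+1}.
$$

The first block column in [10] is written in this longer form, with $r=1$ and $r=2$. However, its $(1,1)$ block has $+A^DW^e$ in place of $-A^DW^e$. The sign matters: the matrices

$$
A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad C=I
$$

satisfy the assumptions, and $A^DW^e=AB\ne0$.

The case $C=I$, which is the starting point in [10], is now a consequence.

**Corollary 3.4** ([10, Theorems 3.1 and 3.2]). *Let $A$ and $B$ be square of the same order, with $AA^\pi B=BAA^\pi$. Form $S_r$ and $R_r$ with $W=B$.*

1. *If $AA^eB=0$, then $\begin{pmatrix}A&B\\I&0\end{pmatrix}^D=\begin{pmatrix}S_1&B^e\\S_2&-AA^\pi B^D\end{pmatrix}$.*
2. *If $BAA^e=0$, then $\begin{pmatrix}A&B\\I&0\end{pmatrix}^D=\begin{pmatrix}R_1&R_2B\\R_2&R_3B\end{pmatrix}$.*

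*Proof.* Take $C=I$ in Theorems 3.1 and 3.2. In the first case $A^DB=A^{2D}(AA^eB)=0$, so $A^\pi B=B$. Hence $S_2B=B^e$ and $S_3B=-B^{2D}AA^\pi B=-AA^\pi B^D$. $\square$

Two further cases will be used in Section 4. Over $\mathbb C$, the first is due to Catral et al. [4].

**Corollary 3.5.** *Let $M$ be as in (1.1), with $A$ square.*

1. *If $A=0$, then $M^D=\begin{pmatrix}0&(BC)^DB\\C(BC)^D&0\end{pmatrix}$.*
2. *If $BC=0$, then $M^D=\begin{pmatrix}A^D&A^{2D}B\\CA^{2D}&CA^{3D}B\end{pmatrix}$.*

*Proof.* Theorem 3.1 applies in both cases. If $A=0$, then $S_1=S_3=0$ and $S_2=W^D$. If $W=0$, then $k=1$ gives $S_r=A^{rD}$ for $r=1,2,3$. $\square$

**Remark 3.6.** The assumption $M\in\mathbb{DC}_z$ is needed only to call $M^D$ the *dual* Drazin inverse, and it does not follow from the other assumptions. For example, take $A=0$ and $B=C=\varepsilon$. Then (1.2) holds and $A,BC\in\mathbb{DC}_z$, but $\operatorname{Ind}_s(M)=1$ and $MM^\pi=M\ne0$.

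## 4. Applications to Certain Graph Classes

The adjacency matrix of a dual-number-weighted digraph has the weight of the arc from $i$ to $j$ in position $(i,j)$, and zero there if the arc is absent. We consider the three families of [10, Section 4]. Each formula below gives the dual Drazin inverse whenever the adjacency matrix lies in $\mathbb{DC}_z$, as is assumed there. We leave the formulas in dual-matrix form and do not rederive the expansions into standard and infinitesimal parts displayed in [10].

### 4.1. Dual-Number-Weighted Double Star Digraphs

These digraphs consist of two stars whose centers are joined in both directions. With a suitable vertex order, the adjacency matrix is

$$
M=\begin{pmatrix}0&x^\top&a&0\\y&0&0&0\\b&0&0&\omega^\top\\0&0&v&0\end{pmatrix}, \tag{4.1}
$$

where $x,y\in\mathbb{DC}^m$, $\omega,v\in\mathbb{DC}^n$ and $a,b\in\mathbb{DC}$. Put $\theta=x^\top y+ab$. Then $\theta^D=\theta^{-1}$ if the standard part of $\theta$ is nonzero, and $\theta^D=0$ otherwise.

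**Theorem 4.1.** *If $\omega^\top v=0$ in (4.1), then*

$$
M^D=\begin{pmatrix}
0&\theta^Dx^\top&\theta^Da&0\\
\theta^Dy&0&0&\theta^{2D}a\,y\omega^\top\\
\theta^Db&0&0&\theta^{2D}ab\,\omega^\top\\
0&\theta^{2D}b\,vx^\top&\theta^{2D}ab\,v&0
\end{pmatrix}.
$$

*Proof.* Write $M$ in the form (1.1), with $A$ its leading $3\times3$ array of blocks. Then $BC=0$ and $CAB=0$. Corollary 3.5(1), applied to $A$, gives $A^D=\theta^DA$. Since $A^3=\theta A$, we get $A^{2D}=\theta^{2D}A^2$ and $A^{3D}=\theta^{2D}A$. The last block column of $A^2$ has entries $0,ay,ab$, and its last block row has entries $0,bx^\top,ab$. Substitution in Corollary 3.5(2) gives the formula. $\square$

### 4.2. Dual-Number-Weighted D-Linked Stars Digraphs

Here a star is attached at each vertex of a base digraph with adjacency matrix $A$. The adjacency matrix of the whole digraph is (1.1), with

$$
B=\operatorname{diag}(x_1^\top,\dots,x_n^\top),\qquad C=\operatorname{diag}(y_1,\dots,y_n).
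$$

**Theorem 4.2.** *If $x_i^\top y_i=0$ for all $i$, then $M^D=\begin{pmatrix}A^D&A^{2D}B\\CA^{2D}&CA^{3D}B\end{pmatrix}$.*

*Proof.* We have $BC=\operatorname{diag}(x_1^\top y_1,\dots,x_n^\top y_n)=0$, so Corollary 3.5(2) applies. $\square$

### 4.3. Dual-Number-Weighted Dutch Windmill Digraphs

These digraphs consist of $m$ cycles of the same length that share one vertex, the hub. When the length is even, the digraph is bipartite, and Corollary 3.5(1) applies to its bipartite block form. Listing the hub first and then each cycle in turn gives instead

$$
M=\begin{pmatrix}0&x^\top\\y&H\end{pmatrix},\qquad H=\operatorname{diag}(H_1,\dots,H_m), \tag{4.2}
$$

where $x$ and $y$ are partitioned into $x_1,\dots,x_m$ and $y_1,\dots,y_m$ accordingly.

**Theorem 4.3.** *Suppose that $H_sy_sx_t^\top=y_sx_t^\top H_tH_t^\pi$ for all $s,t$ in (4.2). Form $S_1,S_2,S_3$ as in Theorem 3.1, with $A=H$ and $W=yx^\top$. Then*

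$$
M^D=\begin{pmatrix}x^\top S_3y&x^\top S_2\\S_2y&S_1\end{pmatrix}.
$$

*Proof.* Put $N=HH^\pi$. The assumption says that $HW=WN$, so $H^jW=WN^j=0$ for large $j$. Hence $H^DW=H^{(j+1)D}H^jW=0$. It follows that $HH^eW=0$ and $NW=HW=WN$. Theorem 3.1 therefore applies to $\begin{pmatrix}H&y\\x^\top&0\end{pmatrix}$. Moving the hub back to the first position gives the result. $\square$

The corresponding theorem in [10] also assumes that $H_sH_s^ey_sx_t^\top=0$ for all $s,t$. The proof above shows that this follows from the other assumption.
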